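# Outlier-Robust Optimal Transport with a Vanishing Radius: Phase Transition, Scaling Limit, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outlier-robust Wasserstein distance $\mathsf W_2^\varepsilon$ discards an $\varepsilon$-fraction of mass before transporting the rest. Consistent estimation calls for a radius $\varepsilon_n\to0$. We determine the null distribution of the one-sample statistic for all such radii, when the population has a smooth positive density on the torus of dimension $d\le3$. There is a phase transition at $\sqrt n$ discarded samples: the standardized squared distance is asymptotically normal if and only if $\varepsilon_n\sqrt n\to\infty$. In the critical window, the limit is an explicit non-Gaussian functional of a Gaussian field. Above it, the dual potentials have a universal scaling limit, the unique stationary solution of a double obstacle problem driven by white noise. We also obtain sharp empirical rates. For the uniform law in dimension two, the expected squared distance is asymptotic to $\frac1{2\pi n}\log\frac1{\varepsilon_n+n^{-1/2}}$ for one sample, and to twice that for two samples.

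## 1 Introduction

A single outlier can change a Wasserstein distance by an arbitrary amount. To address this, Nietert, Cummings, and Goldfeld (2022) proposed the distance $\mathsf W_p^\varepsilon(\mu,\nu)$, the least value of $\mathsf W_p$ attainable by deleting mass $\varepsilon$ from each argument and renormalizing. They proved the dual formula
$$(1-\varepsilon)\,\mathsf W_p^\varepsilon(\nu,\mu)^p=\sup_f\int f\,d\nu+\int f^c\,d\mu-\varepsilon\operatorname{Range}(f),\tag{1}$$
where $f^c(y)=\inf_x\{|x-y|^p-f(x)\}$ and $\operatorname{Range}(f)=\sup f-\inf f$. They also showed that the deleted mass lies where an optimal potential is maximal or minimal.

A fixed radius biases the distance, so their consistency result takes $\varepsilon_n=n^{-b}$. Inference then requires the distribution of the empirical distance when $\varepsilon_n$ vanishes. The question is delicate in low dimension. In the plane, the classical squared distance is of order $\log n/n$, and any fixed $\varepsilon>0$ removes the logarithm. We ask how many samples must be discarded to change the behavior of the statistic, and what replaces that behavior.

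### 1.1 Contributions

We answer both questions for the quadratic cost in dimensions $d\le3$.

Theorem 1 gives the limit laws. Discarding $o(\sqrt n)$ samples has no asymptotic effect. Discarding $\kappa\sqrt n$ samples produces a family of non-Gaussian laws indexed by $\kappa$. Discarding more produces a Gaussian limit. After normalization by the range of the optimal potential in (1), this Gaussian limit does not depend on the population.

Theorem 2 explains the last regime. At a suitable intermediate scale, the potential and the discarded mass converge to a random surface confined between two walls and to the forces that the walls exert on it.

Theorems 3 and 4 give first-order asymptotics for the mean, with explicit constants in the plane. Theorem 4 includes a sharp two-sample lower bound, a type of bound that Nietert et al. (2022) left for future work.

### 1.2 Related Work

The planar logarithm is due to Ajtai et al. (1984). Caracciolo et al. (2014) predicted its constant by linearizing the Monge–Ampère equation, and Ambrosio et al. (2019) proved the prediction. Goldman et al. (2021) made the linearization quantitative, and Armegioiu et al. (2026) treated other exponents. Null limit laws on the line appear in del Barrio et al. (2005). For the uniform law on the torus, they were obtained by Feng and Mordant (2026) for $d=2,3,4$ and by Feng (2026) for $d\ge5$. All of these works take $\varepsilon=0$. In particular, the case of Theorem 1 with $\varepsilon_n=0$, uniform $\mu$ and $d=2,3$ is due to Feng and Mordant.

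For fixed $\varepsilon>0$, del Barrio and Matrán (2013) proved the rate $n^{-1/d}$ in every dimension, following Álvarez-Esteban et al. (2012). We know of no earlier limit law or sharp constant for a positive vanishing radius.

Caffarelli and McCann (2010) related partial transport to a Monge–Ampère double obstacle problem, and Mukherjee et al. (2021) used truncated costs for robustness. Elliptic equations with white noise and reflection were studied on bounded domains by Nualart and Tindel (1995) and Yue and Zhang (2014). Our proofs borrow three ideas:

- the Efron–Stein argument of del Barrio and Loubes (2019);
- the mean value approach to obstacle problems (Caffarelli and Kinderlehrer, 1980);
- the fact that shared mass need not be discarded (Figalli, 2010; Nietert et al., 2022).

**Notation and Preliminaries.** Throughout, $d\in\{1,2,3\}$ and $\mu=\rho\,dx$ is a probability measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $\rho$ smooth and positive. Objects on $\mathbb T^d$ are identified with their periodic lifts, and densities with their measures. We write $\gamma(\chi)=\int\chi\,d\gamma$ and $B_r=B(0,r)$. Balls are open, and constants $c,C$ may change between lines.

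Let $\hat\mu_n$ be the empirical measure of i.i.d. $X_1,\dots,X_n\sim\mu$, and put $\mathbb G_n=\sqrt n(\hat\mu_n-\mu)$. Define
$$V_n(\varepsilon)=(1-\varepsilon)\mathsf W_2^\varepsilon(\hat\mu_n,\mu)^2,\qquad F_\lambda(\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int(|x-y|^2\wedge\lambda)\,d\pi,$$
where $\Pi(\mu,\nu)$ is the set of couplings. Thus $V_n(\varepsilon)$ is the least cost of moving mass $1-\varepsilon$. It is convex, nonincreasing and Lipschitz in $\varepsilon$. Discarding the pairs whose cost exceeds $\lambda$ shows that $F_\lambda(\hat\mu_n)=\min_\varepsilon\{V_n(\varepsilon)+\lambda\varepsilon\}$. By convex duality,
$$V_n(\varepsilon)=\max_{\lambda\ge0}\{F_\lambda(\hat\mu_n)-\lambda\varepsilon\}.\tag{2}$$
The maximum is attained at $\hat\lambda_n(\varepsilon):=-V_n'(\varepsilon+)$. For $\varepsilon>0$, this is the range of an optimal potential in (1).

## 2 Limit Laws for $\mathsf W_2^\varepsilon$

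Set $A_\rho=-\operatorname{div}(\rho\nabla\,\cdot)$. Let $\gamma_1\le\gamma_2\le\cdots$ be the nonzero eigenvalues of $\rho^{-1}A_\rho$, with eigenfunctions $\varphi_j$ orthonormal in $L^2(\mu)$. For independent standard Gaussians $N_j$, define
$$w=2\sum_j\frac{N_j}{\gamma_j}\varphi_j,\qquad Q=\sum_j\frac{N_j^2-1}{\gamma_j}.$$
Since $d\le3$, the map $x\mapsto\delta_x$ is Hölder continuous into $H^{-2}$. Hence $\sum_j\gamma_j^{-2}<\infty$ and $w$ is almost surely continuous. Put
$$\mathcal E(v)=\frac14\int|\nabla v|^2d\mu,\qquad S_\kappa=\inf_{v\in H^1\cap C(\mathbb T^d)}\big\{\mathcal E(v)+\kappa\operatorname{Range}(w-v)\big\}.$$
Section 3 defines constants $m_d,s_d\in(0,\infty)$ that depend only on $d$. In terms of $m_d$, let
$$\lambda_n(\varepsilon)=c_\rho\,n^{-2/d}\varepsilon^{1-4/d},\qquad c_\rho=\Big(m_d\int_{\mathbb T^d}\rho^{\frac{2-d}{4-d}}dx\Big)^{4/d-1}.$$

**Theorem 1 (Phase transition).** *Let $\varepsilon_n\to0$.*

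*(i) If $\sqrt n\,\varepsilon_n\to\kappa\in[0,\infty)$, then*
$$n\big(V_n(0)-\mathbb EV_n(0),\ V_n(0)-V_n(\varepsilon_n)\big)\Rightarrow(Q,S_\kappa).$$

*(ii) If $\sqrt n\,\varepsilon_n\to\infty$, then $\hat\lambda_n(\varepsilon_n)/\lambda_n(\varepsilon_n)\to1$ in $L^q$ for every $q<\infty$, and*
$$\frac{\sqrt n}{\lambda_n(\varepsilon_n)}\big(V_n(\varepsilon_n)-\mathbb EV_n(\varepsilon_n)\big)\Rightarrow\mathcal N(0,s_d^2).$$

*Second moments converge in both cases. Moreover, $\mathsf W_2^{\varepsilon_n}(\hat\mu_n,\mu)^2$, standardized by its mean and variance, is asymptotically normal if and only if $\sqrt n\,\varepsilon_n\to\infty$.*

The proof is in Appendices A.4 and A.5.

**Remark 1 (Self-normalization).** In (ii), one may replace $\lambda_n$ by $\hat\lambda_n$, which a dual solver returns along with the distance. No separate variance estimate is needed. The centering still depends on $\mu$.

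**Remark 2 (Contamination).** Suppose that $\tau n$ samples are replaced arbitrarily, with $\tau\le\varepsilon$. Then $F_\lambda$ changes by at most $\lambda\tau$. By (2), the new statistic lies between $V_n(\varepsilon+\tau)$ and $V_n(\varepsilon-\tau)$, which differ by at most $2\tau\hat\lambda_n(\varepsilon-\tau)$. By Theorem 1 and Lemma 3 below, the limit law of $V_n(\varepsilon_n)$ survives $o(\sqrt n)$ corruptions in case (ii), and in case (i) when $\kappa>0$.

## 3 Scaling Limit of the Dual Problem

We first record the structure of optimizers for a fixed multiplier $\lambda$.

**Proposition 1 (Optimal potentials).** *For every probability measure $\nu$ on $\mathbb T^d$ and $\lambda>0$, there are functions $u,f:\mathbb T^d\to[0,\lambda]$ and measures $\alpha,\beta\ge0$ of common mass $e$ such that:*

*(a) $|x|^2+u$ is convex, $(\mathrm{Id}+\frac12\nabla u)_\#\mu=\nu-\alpha+\beta$, $\alpha$ is carried by $\{u=\lambda\}$, and $\beta$ is carried by $\{u=0\}$;*

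*(b) $f(y)=\min_x\{|x-y|^2+u(x)\}$, and $F_\lambda(\nu')\ge F_\lambda(\nu)+\int f\,d(\nu'-\nu)$ for all probability measures $\nu'$;*

*(c) $e$ is a supergradient of the concave function $\lambda\mapsto F_\lambda(\nu)$.*

Here $\alpha$ and $\beta$ are the discarded parts of $\nu$ and $\mu$. We fix a measurable selection of these objects, take $\nu=\hat\mu_n$, and write $e_n(\lambda)$ for $e$.

To magnify them near $z\in\mathbb T^d$, set
$$\ell=(\lambda^2n\rho(z))^{\frac1{4-d}},\qquad\sigma^2=\lambda/\ell^2=(\lambda^dn^2\rho(z)^2)^{-\frac1{4-d}}.$$
For a measure $\gamma$, let $\gamma^z(E)=\gamma(z+\ell E)/(\rho(z)\ell^d)$. Define
$$h_n^z=\frac{u(z+\ell\,\cdot)}\lambda,\qquad\xi_n^z=\frac{(\hat\mu_n-\mu)^z}{\sigma^2},\qquad a_n^z=\frac{\alpha^z}{\sigma^2},\qquad b_n^z=\frac{\beta^z}{\sigma^2}.\tag{3}$$

Let $\xi$ be standard white noise on $\mathbb R^d$. The limiting problem asks for a continuous $h:\mathbb R^d\to[0,1]$ and locally finite measures $a,b\ge0$ with
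$$-\tfrac12\Delta h=\xi-a+b,\qquad\operatorname{supp}a\subseteq\{h=1\},\qquad\operatorname{supp}b\subseteq\{h=0\}.\tag{4}$$
A solution is *stationary* if the law of $(\xi,h,a,b)$ is translation invariant.

**Theorem 2 (Universal scaling limit).** *Problem (4) has a unique stationary solution, and it is a measurable function of $\xi$. The intensity $m_d:=\mathbb E\,b([0,1)^d)$ is positive and finite.*

*Let $n^{-2/d}\ll\lambda\ll n^{-1/2}$, and let $Z\sim\mu$ be independent of the sample. Then*
$$(Z,\xi_n^Z,h_n^Z,a_n^Z,b_n^Z)\Rightarrow(Z,\xi,h,a,b),$$
*with $\xi$ independent of $Z$. The convergence is in $H^{-3}_{\rm loc}$ for the noise, locally uniform for the potential, and vague for the measures. Furthermore,*
$$\mathbb E\,e_n(\lambda)\sim m_d\,(\lambda^dn^2)^{-\frac1{4-d}}\int\rho^{\frac{2-d}{4-d}}dx.\tag{5}$$

Write $h(0)=\mathsf H(\xi)$, and let $\xi',\xi''$ be independent white noises. The variance in Theorem 1 is
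$$s_d^2=\int_0^1\operatorname{Var}\Big(\mathbb E\big[\mathsf H(\sqrt t\,\xi'+\sqrt{1-t}\,\xi'')\,\big|\,\xi'\big]\Big)\,dt.\tag{6}$$

The equation in (4) is the formal linearization of Proposition 1(a). The difficulty lies in the support conditions, since the potential might touch a wall through narrow spikes that disappear in a weak limit. Appendix A.2 excludes such spikes. It uses rigidity of the Monge–Ampère equation at the scale of the longest allowed displacement, and mean value inequalities at all larger scales.

## 4 Sharp Empirical Convergence Rates

Theorem 1(ii) identifies the slope of $V_n$. Integrating it gives the mean.

**Theorem 3 (One-sample rates).** *Let $\varepsilon_n\to0$. If $d=2$, then $c_\rho=m_2=1/(2\pi)$ and*
$$\mathbb E\,\mathsf W_2^{\varepsilon_n}(\hat\mu_n,\mu)^2\sim\frac1{2\pi n}\log\frac1{\varepsilon_n+n^{-1/2}}.$$
*If $\sqrt n\,\varepsilon_n\to\infty$, then*
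$$\mathbb EV_n(\varepsilon_n)\sim\frac{c_\rho}{2(n\varepsilon_n)^2}\quad(d=1),\qquad\mathbb E[V_n(0)-V_n(\varepsilon_n)]\sim\frac{3c_\rho}2\Big(\frac{\varepsilon_n}n\Big)^{2/3}\quad(d=3).$$

In the plane, the schedule $\varepsilon_n=n^{-b}$ thus retains the fraction $\min\{2b,1\}$ of the classical cost. The same is true for two samples.

**Theorem 4 (Two-sample rate).** *Let $\mu$ be uniform on $\mathbb T^2$, and let $\hat\nu_n$ be an independent copy of $\hat\mu_n$. If $\varepsilon_n\to0$, then*
$$\mathbb E\,\mathsf W_2^{\varepsilon_n}(\hat\mu_n,\hat\nu_n)^2\sim\frac1{\pi n}\log\frac1{\varepsilon_n+n^{-1/2}}.$$

## 5 Summary and Concluding Remarks

In dimensions at most three, the null behavior of $\mathsf W_2^\varepsilon$ changes at $\sqrt n$ discarded samples. Below this threshold, the fluctuations come from the lowest frequencies of the empirical process. Above it, the range penalty localizes the problem at length scale $(n\varepsilon^2)^{-1/d}$, and the fluctuations are Gaussian.

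Our limit laws cover one sample, the quadratic cost, and the torus. For two samples we obtain only the planar mean, because our linearization uses the density of one marginal. The restriction $d\le3$ is intrinsic to the limit objects, since $w$ is not a function when $d\ge4$. We do not know closed forms for $m_1$, $m_3$ or $s_d$.

## A Proofs of Main Results

### A.1 Preliminary Results

**Proof of Proposition 1.** Let $c_\lambda(x,y)=|x-y|^2\wedge\lambda$. Kantorovich duality provides an optimal plan $\pi$ and potentials with
$$f(y)=\min_x\{c_\lambda(x,y)+u(x)\},\qquad u(x)=\max_y\{f(y)-c_\lambda(x,y)\},$$
such that $f(y)-u(x)=c_\lambda(x,y)$ holds $\pi$-a.e. These formulas show that $f\le u$, that $f$ and $u$ have the same extreme values, and that their range is at most $\lambda$. Normalize $\min u=0$. A point with $c_\lambda=\lambda$ then never improves on the choice $x=y$. So both formulas hold with the untruncated cost. This gives the convexity in (a), and dual feasibility gives (b).

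Let $\beta$ and $\alpha$ be the marginals of $\pi$ restricted to $\{|x-y|^2>\lambda\}$. On that set $f(y)-u(x)=\lambda$, so $u(x)=0$ and $u(y)=\lambda$. In particular, $\nabla u=0$ holds $\beta$-a.e. On the rest of $\pi$, first-order optimality gives $y=x+\frac12\nabla u(x)$. This proves (a). Finally, using $\pi$ as a competitor gives $F_{\lambda'}\le F_\lambda+(\lambda'-\lambda)e$. ∎

Let $\hat\mu_n^i$ be obtained by replacing $X_i$ with an independent copy $X_i'$, and let $f^i$ be its potential. Proposition 1(b) gives
$$f^i(X_i)-f^i(X_i')\le n\big(F_\lambda(\hat\mu_n)-F_\lambda(\hat\mu_n^i)\big)\le f(X_i)-f(X_i').\tag{7}$$
It also gives
$$\min\{u(x):|x-y|^2\le\operatorname{Range}(u)\}\le f(y)\le u(y).\tag{8}$$

Write $u_\infty,f_\infty$ for the potentials at $\lambda=d$. They are classical Kantorovich potentials, because the truncation is then inactive. Put $\Lambda_n=\operatorname{Range}(u_\infty)$. These potentials are feasible for every $\lambda\ge\Lambda_n$. Hence $F_\lambda(\hat\mu_n)=V_n(0)$ for such $\lambda$, and $\hat\lambda_n\le\Lambda_n$.

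**Lemma 1 (Bounded differences).** *The map $\lambda\mapsto F_\lambda(\hat\mu_n)-F_\lambda(\hat\mu_n^i)$ is $1/n$-Lipschitz.*

*Proof.* By approximation, we may replace $\mu$ with a uniform measure on $N=nK$ atoms, and split each sample point into $K$ atoms. Then $NF_\lambda$ is the minimum, over partial matchings $\mathcal M$, of the quadratic cost plus $\lambda(N-|\mathcal M|)$. Its right derivative is $N$ minus the largest size of an optimal matching.

Compare largest optimal matchings with and without one sample atom. A component of their symmetric difference that avoids this atom can be switched in either matching. It therefore contributes the same objective value, and the same size, to both. The remaining component, if any, is an alternating path starting at the atom. So deleting the atom lowers the size by $0$ or $1$. Moving $K$ atoms changes the size by at most $K$, and $K/N=1/n$. ∎

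### A.2 Linearization

A *$\sigma$-system* is a tuple $(\varrho,h,\xi,a,b)$ on $\mathbb R^d$ with the following properties.

- The density $\varrho$ is $C^1$, with $C_0^{-1}\le\varrho\le C_0$ and $|\nabla\varrho|\le C_0$.
- The function $h$ takes values in $[0,1]$, and $|x|^2+\sigma^2h$ is convex.
- The measures $a,b\ge0$ are carried by $\Gamma_1=\{h=1\}$ and $\Gamma_0=\{h=0\}$, respectively.
- The measure $\nu:=\varrho+\sigma^2\xi$ is nonnegative and locally finite, and the map $T=\mathrm{Id}+\frac{\sigma^2}2\nabla h$ satisfies $T_\#\varrho=\nu-\sigma^2a+\sigma^2b$.

Convexity gives, almost everywhere,
$$|Tx-x|^2\le\sigma^2\big(h(Tx)-h(x)\big).\tag{9}$$
Thus $|Tx-x|\le\sigma$ and $|\nabla h|\le2/\sigma$. Since $a$ and $b$ are mutually singular, we also have $\sigma^2a\le\nu$ and $\sigma^2b\le T_\#\varrho$.

Fix a smooth radial probability density $k$ that is positive exactly on $B_1$. Write $k_r=r^{-d}k(\cdot/r)$ and $h_r=h*k_r$. Let $\psi$ be the radial solution of $-\Delta\psi=k_{1/2}-k_1$ that vanishes outside $B_1$. It is positive on $B_1$, because $\int_{B_t}(k_{1/2}-k_1)>0$ for $0<t<1$. Put $\psi_{z,r}=r^{2-d}\psi((\cdot-z)/r)$.

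We measure the noise by
$$M=1\vee\sup\{r^{-1/4}|\xi(\psi_{z,r})|:\ z\in B_5,\ \sigma\le r\le1\},$$
and we impose the equidistribution condition
$$|\nu(D)-\varrho(D)|\le\sigma^{1/6}|D|\quad\text{for all axis-parallel cubes }D\subset B_{20}\text{ of side at least }\sigma^{7/6}.\tag{E}$$

**Proposition 2 (Uniform linearization).** *There are constants $C,\sigma_0>0$ and a function $\eta$ with $\eta(0+)=0$, depending only on $d$ and $C_0$, with the following property. Every $\sigma$-system satisfying (E) with $\sigma\le\sigma_0$ obeys:*

*(a) $|h-h_r|\le C(Mr^{1/4}+\eta(\sigma))$ on $B_1$, for $0<r\le1$;*

*(b) $(a+b)(B_1)\le CM^8$;*

*(c) $\big|\frac12\int hA_\varrho\chi-(\xi-a+b)(\chi)\big|\le C\sigma^{1/6}\|\nabla^2\chi\|_\infty$ for $\chi\in C_c^\infty(B_1)$.*

*Proof.* **Step 1: flatness at scale $\sigma$.** Let $\eta_K(\sigma)$ be the supremum of the oscillation of $h$ on $B(z,K\sigma)$, over $z\in B_5$ and all $\sigma$-systems satisfying (E). We claim that $\eta_K(\sigma)\to0$ as $\sigma\to0$, for each $K$.

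Take any sequence of such systems with $\sigma\to0$, together with centers $z\in B_5$. The functions $h(z+\sigma\,\cdot)$ are uniformly bounded, Lipschitz and semiconvex. Along a subsequence they converge locally uniformly to some $g$, and their gradients converge a.e. By (E), we may assume that the rescalings of $\varrho$ and $\nu$ converge to the same positive multiple of Lebesgue measure. The rescalings of $\sigma^2a$ and $\sigma^2b$ are locally bounded. So $\Psi=\frac12(|x|^2+g)$ is convex and satisfies
$$(\nabla\Psi)_\#dx=dx-a'+b',$$
where $a',b'\ge0$ are carried by $\{g=1\}$ and $\{g=0\}$.

Almost every point of $\{g=1\}$ is fixed by $\nabla\Psi$. The pushforward therefore dominates $dx$ on that set, and $a'=0$. By the argument for (9), a point sent into $\{g=0\}$ is fixed. The pushforward is therefore at most $dx$ on that set, and $b'=0$.

Thus $\nabla\Psi$ preserves Lebesgue measure. Almost every vector is a subgradient of $\Psi$ at no more than one point, so $|\partial\Psi(E)|=|E|$ for compact $E$. In other words, $\det\nabla^2\Psi=1$ on $\mathbb R^d$ in the Alexandrov sense. The Jörgens–Calabi–Pogorelov theorem states that every such convex function is a quadratic polynomial (see Figalli, 2017, Chapter 4). Since $g$ is bounded, it is constant. This proves the claim.

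**Step 2: local cost.** Let $z\in B_5$ and $\sigma\le r\le2$. Choose a $1/r$-Lipschitz cutoff $\zeta$ with $\mathbf 1_{B(z,r)}\le\zeta\le\mathbf 1_{B(z,2r)}$, and put $\bar h=h-\frac12$. By (9),
$$\sigma^{-2}\int\zeta\,|T-\mathrm{Id}|^2\varrho\le\int\zeta\bar h\,d(T_\#\varrho-\varrho)+\tfrac12\int|\zeta\circ T-\zeta|\,\varrho.$$
The last term is at most $Cr^d\sigma/r$. The preceding term equals
$$\int\zeta\bar h\,d(\nu-\varrho)-\frac{\sigma^2}2\int\zeta\,d(a+b).$$
The function $\zeta\bar h$ is $3/\sigma$-Lipschitz. Partitioning into cubes of side $\sigma^{7/6}$ and using (E), we bound this expression by $Cr^d\sigma^{1/6}$.

Now let $\sigma\le r\le1$, and let $\chi$ be smooth and vanish outside $B(z,r)$. Expand $\int(\chi\circ T-\chi)\varrho$ to first order, and bound the remainder by the cost on $B(z,2r)$. This gives
$$\Big|\tfrac12\int hA_\varrho\chi-(\xi-a+b)(\chi)\Big|\le C\|\nabla^2\chi\|_\infty\,r^d\big(\sigma/r+\sigma^{1/6}\big).\tag{10}$$
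Taking $z=0$ and $r=1$ proves (c).

**Step 3: mean value inequalities.** We have $A_\varrho\psi_{z,r}=\varrho(z)(k_{r/2}-k_r)(\cdot-z)+O(r^{1-d})$ on $B(z,r)$. So (10) yields
$$\frac{\varrho(z)}2\big(h_{r/2}(z)-h_r(z)\big)=(b-a)(\psi_{z,r})+O\big(Mr^{1/4}+\sigma/r+\sigma^{1/6}\big).\tag{11}$$
Sum this over the scales $r,r/2,\dots$ that exceed $K\sigma$, and use Step 1 at the final scale. With
$$\eta(\sigma)=\inf_{K\ge1}\{\eta_K(\sigma)+1/K\}+\sigma^{1/6}\log(1/\sigma),\qquad\omega(r)=C(Mr^{1/4}+\eta(\sigma)),$$
we obtain, for $z\in B_5$ and all $0<r\le1$,
$$\begin{aligned}h(z)&\le h_r(z)+\omega(r)&&\text{if }B(z,r)\cap\Gamma_0=\emptyset,\\h(z)&\ge h_r(z)-\omega(r)&&\text{if }B(z,r)\cap\Gamma_1=\emptyset.\end{aligned}\tag{12}$$

**Step 4: separation of the contact sets.** Let $r_0=c_0M^{-4}$, with $c_0\le1/20$. Suppose that $x_0\in\Gamma_0\cap B_3$ and $x_1\in\Gamma_1\cap B_3$ are at distance $t<r_0$.

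If $B(x_0,0.9t)$ meets $\Gamma_1$, replace $x_1$ by a point of the intersection and update $t$. Proceed symmetrically if $B(x_1,0.9t)$ meets $\Gamma_0$. Since $h$ is Lipschitz, repeating this process terminates. The points move by at most $19r_0$ in total, so they stay in $B_4$.

For the final pair, (12) gives
$$2\omega(r_0)\ge h_{0.9t}(x_0)+(1-h)_{0.9t}(x_1)\ge\int k_{0.9t}(\cdot-x_0)\wedge k_{0.9t}(\cdot-x_1).$$
The last integral is a positive constant depending only on $k$. This is a contradiction when $c_0$ and $\sigma_0$ are small. Hence $\Gamma_0\cap B_3$ and $\Gamma_1\cap B_3$ are at distance at least $r_0$.

**Step 5: conclusion.** Part (a) is trivial for $r>r_0/3$. Let $r\le r_0/3$ and $x\in B_1$. If $B(x,r)$ misses both contact sets, then (12) applies directly. Otherwise, let $x_0$ be a nearest contact point, at distance $t<r$. Assume that $x_0\in\Gamma_0$; in the other case, argue with $1-h$.

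The ball $B(x_0,3r)$ misses $\Gamma_1$, so $h_{3s}(x_0)\le\omega(3r)$ for all $0<s\le r$. For $s\ge t$, we have $k_s(\cdot-x)\le Ck_{3s}(\cdot-x_0)$. It follows that $h_r(x)\le C\omega(r)$. If $t>0$, it also follows that $h(x)\le h_t(x)+\omega(t)\le C\omega(r)$. If $t=0$, then $h(x)=0$. This proves (a).

For (b), suppose first that $r_0\ge2\sigma$. Apply (11) with $r=r_0/2$ and $z\in B_1$. At most one of $a,b$ charges this ball, so $(a+b)(B(z,r_0/4))\le Cr_0^{d-2}$. A covering gives $(a+b)(B_1)\le Cr_0^{-2}$. If $r_0<2\sigma$, the same bound follows from $(a+b)(B_1)\le C\sigma^{-2}$. ∎

Proposition 1 supplies two families of random $\sigma$-systems, both with $\sigma\to0$.

- *Local systems:* $n^{-2/d}\ll\lambda\ll n^{-1/2}$, with the objects (3) and $\varrho=\rho(z+\ell\,\cdot)/\rho(z)$. Here $\ell\to0$ and $\sigma^4n\rho(z)\ell^d=1$.
- *Global systems:* $\lambda=\sigma^2=\theta/\sqrt n$ for fixed $\theta>0$, with the tuple $(\rho,u/\lambda,\mathbb G_n/\theta,\alpha/\lambda,\beta/\lambda)$.

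**Lemma 2 (Noise bounds).** *In both families, and for every $q<\infty$, condition (E) fails with probability $O(\sigma^q)$ and $M$ is bounded in $L^q$. This holds uniformly in $z$ and under translations of the system. In $H^{-3}_{\rm loc}$, the noise $\xi_n^z$ converges in law to white noise, and $\mathbb G_n$ converges in law to $\mathbb G=\sum_jN_j\varphi_j\rho$.*

*Proof.* For $\chi$ supported in a ball of fixed radius, $\xi(\chi)$ is a sum of i.i.d. centered terms. They are bounded by $C\sigma^2\|\chi\|_\infty$ and have total variance at most $C\|\chi\|_2^2$.

A box $D$ with sides at least $\sigma^{7/6}/2$ has volume at least $c\sigma^{7/2}$. By Bernstein's inequality, $|\nu(D)-\varrho(D)|\le\frac12\sigma^{1/6}|D|$ except with probability $2\exp(-c\sigma^{-1/6})$. Take a union bound over such boxes in $B_{21}$ with vertices in $\sigma^2\mathbb Z^d$. Any cube in (E) lies between two of these boxes, with relative volume error $O(\sigma^{5/6})$. This gives (E).

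For $\sigma\le r\le2$, Rosenthal's inequality gives $\|\xi(\psi_{x,r})\|_{L^q}\le C_qr^{2-d/2}\le C_qr^{1/2}$. The same bound holds for $r\nabla_{(x,r)}\xi(\psi_{x,r})$. Cover $B_5\times[r,2r]$ by $O(r^{-d})$ boxes of side $r$, and apply the Sobolev embedding on each. The supremum over this set then has $L^q$ norm at most $C_qr^{1/2-d/q}$. For $q>4d$, summing over dyadic scales bounds $\|M\|_{L^q}$.

Finally, Lindeberg's theorem gives the finite-dimensional limits. The variance bound shows that the noise has bounded second moments in $H^{-2}_{\rm loc}$, which gives tightness in $H^{-3}_{\rm loc}$. ∎

Proposition 2 and Lemma 2 show that $(\xi,h,a,b)$ is tight in both families. Every limit satisfies $\frac12A_\varrho h=\xi-a+b$, with $\varrho=1$ in the local family and $\varrho=\rho$ in the global family. The support conditions pass to the limit because $h$ converges locally uniformly. By (8), the rescaled $f$ has the same limit as the rescaled $u$.

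**Lemma 3 (Range of the classical potential).** *The sequence $\sqrt n\,\Lambda_n$ is bounded in $L^q$ for every $q<\infty$.*

*Proof.* Let $M_n$ be the noise constant of the global system with $\theta=1$. Since $\Lambda_n\le d$, we may restrict to the event (E) for that system. On this event, $\Lambda_n$ is bounded by a deterministic $o(1)$. Indeed, (E) forces $\hat\mu_n\to\mu$ weakly, and the potentials are equi-Lipschitz. Any limit is optimal for transport from $\mu$ to itself, and so is constant.

Suppose that $\sqrt n\,\Lambda_n>M_n$. Then $(\rho,u_\infty/\Lambda_n,(\hat\mu_n-\mu)/\Lambda_n,0,0)$ is a $\sqrt{\Lambda_n}$-system that satisfies (E) and has $M=1$. By Proposition 2(a), there is a fixed $r$ with $|h-h_r|\le1/4$ for large $n$. Since $\operatorname{Range}(h)=1$, there are $x,y$ with $h_r(x)-h_r(y)\ge1/2$.

Solve $A_\rho\chi=k_r(\cdot-x)-k_r(\cdot-y)$ on $\mathbb T^d$. The solution is the periodization of a function in $C_c^\infty(B_1)$ with bounded $C^2$ norm. Proposition 2(c) gives
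$$\tfrac14\le C\|\hat\mu_n-\mu\|_{H^{-2}}/\Lambda_n+o(1).$$
Hence $\sqrt n\,\Lambda_n\le M_n+C\|\mathbb G_n\|_{H^{-2}}$ on (E), for large $n$. Both terms have bounded moments; the second is the norm of a normalized sum of bounded, centered i.i.d. vectors in a Hilbert space. ∎

### A.3 Proof of Theorem 2

**Existence.** Take a subsequential limit of $(Z,\xi_n^Z,h_n^Z,a_n^Z,b_n^Z)$. It solves (4), and its noise is independent of $Z$.

For fixed $x$, the map $z\mapsto z+\ell(z)x$ tends to the identity in $C^1$. So the law of $Z+\ell(Z)x$ tends to $\mu$ in total variation. The system centered at this point is the translate by $x$ of the system centered at $Z$, up to dilations and scalar factors tending to $1$. The limit is therefore stationary.

**Uniqueness.** First note that $a=b=0$ has probability zero for any solution. On that event, $\xi(\chi)=-\frac12\int h\Delta\chi$ stays bounded over all translates of a test function $\chi\neq0$. But disjoint translates give i.i.d. nondegenerate Gaussians.

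Given two stationary solutions, couple them to be conditionally independent given a common $\xi$, as in the Yamada–Watanabe argument. This coupling is stationary. On the open set $\{h>h'\}$, both $b$ and $a'$ vanish, so
$$\tfrac12\Delta(h-h')=a+b'\ge0.\tag{13}$$
By this and the symmetric statement, $g=|h-h'|$ is subharmonic on $\mathbb R^d$. Hence $g\le g*k_r$. The two sides have equal expectations, so almost surely $g=g*k_r$ for all rational $r$. This gives $|\nabla g|\le C/r$ for all such $r$, and $g$ is constant.

If $h-h'$ were a positive constant, then $b=0$, and (13) would force $a=0$. This has probability zero, as does the symmetric case. So $h=h'$. The measures $a,b$ are determined by the Jordan decomposition of $\xi+\frac12\Delta h$. Thus the conditional law of any stationary solution given $\xi$ is one and the same point mass. This proves uniqueness, measurability, and convergence of the full sequence.

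**Discarded mass.** Uniformly in $y$, we have $\int k_{\ell(z)}(y-z)\,dz\to1$. So, uniformly over finite measures $\gamma\ge0$,
$$\gamma(\mathbb T^d)=(1+o(1))\int\gamma^z(k)\,d\mu(z).\tag{14}$$
Taking $\gamma=\beta$ gives $\mathbb Ee_n(\lambda)\sim\mathbb E[\sigma(Z)^2b_n^Z(k)]$. The variable $b_n^Z(k)$ is at most $CM^8$ on (E), and at most $C\sigma^{-2}$ always. By Lemma 2, it is uniformly integrable. Its limit $b(k)$ is independent of $Z$ and has mean $m_d$, which is therefore finite.

The tuple $(-\xi,1-h,b,a)$ is also a stationary solution, so $a$ and $b$ have the same intensity. They cannot both vanish, so $m_d>0$. Substituting the formula for $\sigma(Z)^2$ gives (5). ∎

We also record that $s_d>0$. By the Wiener chaos expansion, (6) vanishes only if $h(0)$ is deterministic. In that case $h$ is constant and $\xi=a-b$. This is impossible, since white noise is almost surely not a locally finite measure.

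### A.4 Proof of Theorem 1(ii)

**Fixed multiplier.** We first show that, for deterministic $\lambda$ with $n^{-2/d}\ll\lambda\ll n^{-1/2}$,
$$\frac{\sqrt n}\lambda\big(F_\lambda(\hat\mu_n)-\mathbb EF_\lambda(\hat\mu_n)\big)\Rightarrow\mathcal N(0,s_d^2),\tag{15}$$
with convergence of the variance. Let $\mathcal F_i$ be the $\sigma$-field generated by $X_1,\dots,X_i$. The left side of (15) equals $n^{-1/2}\sum_i\Delta_i$, where
$$\Delta_i=\frac n\lambda\,\mathbb E\big[F_\lambda(\hat\mu_n)-F_\lambda(\hat\mu_n^i)\,\big|\,\mathcal F_i\big]$$
are martingale differences bounded by $1$. By the martingale central limit theorem, it suffices to prove
$$\frac1n\sum_i\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]\to s_d^2\quad\text{in }L^1.\tag{16}$$

Fix $\delta>0$. Choose a $[0,1]$-valued Lipschitz function $\Phi$ of finitely many coordinates $\xi(\chi_j)$, with $\chi_j\in C_c^\infty$, such that $\|\Phi(\xi)-\mathsf H(\xi)\|_{L^2}\le\delta$. Put $\Phi_n(z)=\Phi(\xi_n^z)$ and $R_n=|f/\lambda-\Phi_n|^2$.

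By Theorem 2 and (8), the function $x\mapsto R_n(Z+\ell x)$ converges in law, locally uniformly, to $|h(x)-\Phi(\xi(x+\cdot))|^2$. Also, $\hat\mu_n^Z\to dx$ vaguely in probability, and $\hat\mu_n^Z(k)$ is bounded in $L^2$. Applying (14) to $R_n\mu$ and $R_n\hat\mu_n$ gives
$$\limsup_n\mathbb E\int R_n\,d\mu\le\delta^2,\qquad\limsup_n\mathbb E\int R_n\,d\hat\mu_n\le\delta^2.$$

These bounds control all four potential values in (7). Moreover, replacing $X_i$ with a third independent copy changes $\Phi_n$ by $o(1)$ uniformly. Set $g_i(z)=\mathbb E[\Phi_n(z)\mid\mathcal F_{i-1}]$. Taking conditional expectations in (7), we get
$$\big\|\Delta_i-\big(g_i(X_i)-\mu(g_i)\big)\big\|_{L^2}\le4\delta+o(1),$$
uniformly in $i$. So $\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]$ is within $C\delta+o(1)$ of $\mu(g_i^2)-\mu(g_i)^2$ in $L^1$.

Let $i/n\to t\in(0,1)$, and fix $z\ne z'$. Split each of $\xi_n^z$ and $\xi_n^{z'}$ into the contributions of the first $i-1$ samples and of the rest. By Lindeberg's theorem, the four parts converge to independent white noises, with variances $t$ for the early samples and $1-t$ for the others. Since $\Phi$ is bounded and Lipschitz, $(g_i(z),g_i(z'))$ converges in law to two independent copies of
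$$U_t=\mathbb E[\Phi(\sqrt t\,\xi'+\sqrt{1-t}\,\xi'')\mid\xi'].$$
Computing first and second moments by dominated convergence shows that $\mu(g_i^j)\to\mathbb EU_t^j$ in $L^2$, for $j=1,2$. Integrating over $t$ and letting $\delta\to0$ proves (16).

**The optimal multiplier.** Abbreviate $\lambda_n=\lambda_n(\varepsilon_n)$ and $\hat\lambda_n=\hat\lambda_n(\varepsilon_n)$. Then $n^{-2/d}\ll\lambda_n\ll n^{-1/2}$, and (5) gives
$$\mathbb Ee_n(\tau\lambda_n)/\varepsilon_n\to\tau^{-d/(4-d)}\quad\text{for every }\tau>0.$$
By concavity, the same holds for either one-sided derivative of $\lambda\mapsto F_\lambda(\hat\mu_n)$. By Lemma 1, these derivatives change by at most $1/n$ when one sample is replaced. McDiarmid's inequality at $\tau=1\pm\delta$ yields, for large $n$,
$$\mathbb P\big(|\hat\lambda_n/\lambda_n-1|>\delta\big)\le2\exp(-c_\delta n\varepsilon_n^2).$$
We also have $\hat\lambda_n/\lambda_n\le C(\sqrt n\,\varepsilon_n)^{4/d-1}\sqrt n\,\Lambda_n$. Together with Lemma 3 and Cauchy–Schwarz, this shows that $\hat\lambda_n/\lambda_n\to1$ in every $L^q$.

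Let $\lambda_*$ maximize $\mathbb EF_\lambda(\hat\mu_n)-\lambda\varepsilon_n$. The same derivative asymptotics give $\lambda_*\sim\lambda_n$. Some deterministic convex combination $Y$ of the one-sided derivatives of $F_\lambda(\hat\mu_n)$ at $\lambda_*$ has mean $\varepsilon_n$. By Lemma 1 and McDiarmid's inequality, $\|Y-\varepsilon_n\|_{L^4}\le Cn^{-1/2}$. By (2) and concavity,
$$0\le V_n(\varepsilon_n)-\big(F_{\lambda_*}(\hat\mu_n)-\lambda_*\varepsilon_n\big)\le(Y-\varepsilon_n)(\hat\lambda_n-\lambda_*).$$
The right side is $o(\lambda_n/\sqrt n)$ in $L^2$. Applying (15) at $\lambda_*$ completes the proof. ∎

### A.5 Proof of Theorem 1(i) and the Normality Criterion

All quantities below are functions of $\mathbb G_n$. By Skorokhod's theorem, we may assume that $\mathbb G_n\to\mathbb G=\frac12A_\rho w$ almost surely in $H^{-3}$. We use the following standard fact. If $(\mathbb G_n,Y_n)\Rightarrow(\mathbb G,Y)$ and $Y$ is a measurable function of $\mathbb G$, then $Y_n\to Y$ in probability.

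**The limiting obstacle problem.** Define the convex, nonincreasing function
$$I(\theta)=\inf\{\mathcal E(v):v\in H^1\cap C,\ \operatorname{Range}(w-v)\le\theta\},\qquad\theta>0.$$
It is finite because $w$ is continuous, and it vanishes for $\theta\ge\operatorname{Range}(w)$.

Take $\lambda=\theta/\sqrt n$, and let $(H,a,b)$ be a limit in law of $\sqrt n(u,\alpha,\beta)$, jointly with $\mathbb G$. By Appendix A.2, the function $v=w-H$ is continuous and satisfies $\frac12A_\rho v=a-b$. Here $0\le H\le\theta$, and the measures $a,b$ have a common mass $m$ and are carried by $\{H=\theta\}$ and $\{H=0\}$.

Let $P_t$ be the Markov semigroup generated by $-\rho^{-1}A_\rho$. Then $\mathcal E(P_tv)=\frac12(a-b)(P_{2t}v)\le m\|v\|_\infty$, so $v\in H^1$. For any $v'\in H^1\cap C$, testing the equation against $v'-v=H-(w-v')$ gives
$$\mathcal E(v')\ge\mathcal E(v)+\mathcal E(v'-v)+m\big(\theta-\operatorname{Range}(w-v')\big).$$
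So $v$ is the minimizer for $I(\theta)$, unique up to constants, and $-m$ is a subgradient of $I$ at $\theta$. In particular, $m=\frac14|A_\rho v|(\mathbb T^d)$ is a function of $\mathbb G$, which we denote by $m(\theta)$. Therefore $\sqrt n\,e_n(\theta/\sqrt n)\to m(\theta)$ in probability.

**The gain from discarding.** By Proposition 1(c),
$$I_n(\theta):=n\big(V_n(0)-F_{\theta/\sqrt n}(\hat\mu_n)\big)=\int_\theta^\infty\sqrt n\,e_n(t/\sqrt n)\,dt.$$
The integrand is nonincreasing and vanishes beyond the tight variable $\sqrt n\,\Lambda_n$. So $I_n(\theta)\to I(\theta)$ in probability for each $\theta>0$. By (2),
$$n\big(V_n(0)-V_n(\varepsilon_n)\big)=\min_{0\le\theta\le\sqrt n\Lambda_n}\{I_n(\theta)+\sqrt n\,\varepsilon_n\theta\}.$$
Since $I_n$ is nonincreasing, rounding $\theta$ up to a positive multiple of $\delta$ raises the objective by at most $\sqrt n\,\varepsilon_n\delta$. The minimum thus converges in probability to $\inf_{\theta>0}\{I(\theta)+\kappa\theta\}=S_\kappa$. It is bounded by $n\varepsilon_n\Lambda_n$, so Lemma 3 gives convergence in $L^2$.

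**The classical term.** On the event $\{\sqrt n\,\Lambda_n\le\theta\}$, the potential $u_\infty$ defines a global system with $a=b=0$. By Lemma 3, this event has probability close to $1$ for large $\theta$. Hence $\sqrt n\,u_\infty$ is tight in $C(\mathbb T^d)$, and every limit solves $\frac12A_\rho H=\mathbb G$. With (8) and Lemma 3, this gives $\operatorname{Range}(\sqrt nf_\infty-w)\to0$ in $L^2$.

For fixed $J$, put
$$Q_{n,J}=\sum_{j\le J}\frac{\mathbb G_n(\varphi_j)^2}{\gamma_j},\qquad w_{n,J}=2\sum_{j\le J}\frac{\mathbb G_n(\varphi_j)}{\gamma_j}\varphi_j.$$
Replacing $X_i$ by $X_i'$ lowers $Q_{n,J}$ by $n^{-1/2}(w_{n,J}(X_i)-w_{n,J}(X_i'))+O_J(1/n)$. Comparing with (7), the Efron–Stein inequality gives
$$\operatorname{Var}\big(nV_n(0)-Q_{n,J}\big)\le C\,\mathbb E\operatorname{Range}(\sqrt nf_\infty-w_{n,J})^2+o(1).$$
The right side converges to $C\,\mathbb E\operatorname{Range}(w-w_J)^2$, where $w_J$ is the $J$th partial sum of $w$. This tends to zero as $J\to\infty$, by the Itô–Nisio theorem. Also, $Q_{n,J}-\mathbb EQ_{n,J}$ converges in $L^2$ to the $J$th partial sum of $Q$. So $n(V_n(0)-\mathbb EV_n(0))\to Q$ in $L^2$, which proves (i).

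**The criterion.** If $\sqrt n\,\varepsilon_n\to\infty$, normality follows from (ii). Otherwise, (i) applies along a subsequence, and it suffices to show that $Q-S_\kappa$ is neither Gaussian nor constant. We have $0\le S_\kappa\le\kappa\operatorname{Range}(w)$, so $S_\kappa$ is sub-Gaussian by Fernique's theorem. But $\mathbb Ee^{tQ}=\infty$ for $t\ge\gamma_1/2$. Hence $Q-S_\kappa$ is not sub-Gaussian. ∎

### A.6 Proof of Theorem 3

Theorem 1(ii) holds along every admissible sequence. So for each $\tau\in(0,1)$ there is $\delta>0$ such that
$$\big|\mathbb E\hat\lambda_n(t)/\lambda_n(t)-1\big|\le\tau\quad\text{whenever }\ \frac1{\delta\sqrt n}\le t\le\delta.$$
We have $V_n(\varepsilon)=\int_\varepsilon^1\hat\lambda_n(t)\,dt$. By Lemma 3, the range $t<1/(\delta\sqrt n)$ contributes $O_\delta(1/n)$ in expectation. By monotonicity of $\hat\lambda_n$, the range $t>\delta$ contributes $O_\delta(n^{-2/d})$.

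For $d=1$, we integrate $c_\rho n^{-2}t^{-3}$ from $\varepsilon_n$ to $\delta$. For $d=3$, we integrate $c_\rho n^{-2/3}t^{-1/3}$ from $1/(\delta\sqrt n)$ to $\varepsilon_n$. In each case the omitted range is negligible, and letting $\tau\to0$ gives the claim.

For $d=2$, we have $\lambda_n(t)=m_2/(nt)$. Integration gives
$$n\,\mathbb EV_n(\varepsilon_n)\sim m_2\log\frac1{\varepsilon_n+n^{-1/2}}$$
for every $\varepsilon_n\to0$, including $\varepsilon_n=0$. Ambrosio et al. (2019) proved that $\mathbb E\,\mathsf W_2(\hat\mu_n,\mu)^2\sim\log n/(4\pi n)$ for the uniform law on $\mathbb T^2$. Since $m_2$ does not depend on $\rho$, it equals $1/(2\pi)$. ∎

### A.7 Proof of Theorem 4

Both bounds adapt arguments of Ambrosio et al. (2019). Write $\varepsilon=\varepsilon_n$, $L=1/(\varepsilon+n^{-1/2})$, and $V=(1-\varepsilon)\mathsf W_2^\varepsilon(\hat\mu_n,\hat\nu_n)^2$.

**Upper bound.** Glue along $\mu$ the optimal partial plans from $\mu$ to $\hat\mu_n$ and to $\hat\nu_n$, each with radius $\varepsilon/2$. Given the source point, the two displacements $D,D'$ are i.i.d., where a discarded point has displacement zero. Mass at least $1-\varepsilon$ is retained by both plans. Hence
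$$\mathbb EV\le\mathbb E|D-D'|^2\le2\,\mathbb E|D|^2=2\,\mathbb EV_n(\varepsilon/2),$$
and Theorem 3 applies.

**Lower bound.** Dilate the torus to side length $\sqrt n$, which multiplies costs by $n$. Denote the two samples by $X_i$ and $Y_i$. Fix $\delta\in(0,1/4)$, and put $t=L^{2\delta}$ and $s=L^{2-2\delta}\le n$. Let $p_\tau$ be the kernel of $e^{\tau\Delta}$, and define
$$K=2\int_t^sp_\tau\,d\tau,\qquad g=\sum_i\big[K(\cdot-X_i)-K(\cdot-Y_i)\big].$$
Let $f$ be $g$ clipped to $[-L,L]$, so that $\varepsilon\operatorname{Range}(f)\le2$.

For $\tau\le n$, we have $\|\nabla^jp_\tau\|_2\le C\tau^{-(j+1)/2}$ and $\|\nabla^jp_\tau\|_\infty\le C\tau^{-(j+2)/2}$. Rosenthal's inequality therefore gives
$$\|g(x)\|_{L^q}\le C_qL^{1-\delta},\qquad\|\nabla g(x)\|_{L^q}\le C_q\log L,\qquad\|\nabla^jg(x)\|_{L^q}\le C_qL^{-\delta}\quad(j=2,3).$$
These bounds also hold conditionally on $(X_1,Y_1)$. Apply the Sobolev embedding on $O(L)$ unit balls. With probability $1-O(L^{-10})$, we then have $|g|\le L$ and $\|\nabla^2g\|\le\delta$ within distance $\sqrt{2L}$ of both $X_1$ and $Y_1$.

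The infimum defining $f^c(Y_1)$ is attained within that distance. So on this event, Taylor's formula gives
$$f(X_1)+f^c(Y_1)\ge g(X_1)-g(Y_1)-\frac{|\nabla g(Y_1)|^2}{4-2\delta}.$$
The complementary event contributes $o(1)$ to the expectation of either side.

For $\tau\le2n$, we have $p_\tau(0)=\frac1{4\pi\tau}+O(n^{-1})$ and $-\Delta p_\tau(0)=\frac1{4\pi\tau^2}+O(n^{-2})$. Therefore
$$\mathbb Eg(X_1)=-\mathbb Eg(Y_1)=K(0)-\frac1n\int K=\frac1{2\pi}\log\frac st+O(1).$$
Since $\nabla K(0)=0$ and $\int\nabla K=0$, we also have
$$\mathbb E|\nabla g(Y_1)|^2\le2\|\nabla K\|_2^2=-8\int_t^s\!\!\int_t^s\Delta p_{\tau+\tau'}(0)\,d\tau\,d\tau'=\frac2\pi\log\frac st+O(1).$$
Using $f$ in (1), we conclude that
$$n\,\mathbb EV\ge\frac1\pi\Big(1-\frac1{2-\delta}\Big)(2-4\delta)\log L-O(1).$$
Dividing by $\log L$ and letting $n\to\infty$, then $\delta\to0$, gives the constant $1/\pi$. ∎
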